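# Exceptional but Locally Controllable Magnetic Head Flagellated Swimmers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Palazzolo, Binois and Giraldi stated that a planar 2-link microswimmer with a magnetic head and a passive elastic flagellum is never small-time locally controllable (STLC). In their resistive-force model, we find all parameters for which the 2-link swimmer is STLC at the straight equilibrium with zero field. In space, they form an explicit two-parameter family, in which the head and the flagellum have opposite drag anisotropies. In the plane, one more polynomial equation must hold. It has solutions, all with larger parallel than orthogonal drag on the flagellum, and these are counterexamples to the statement above. Each controllable swimmer can be steered by fields that are arbitrarily small in any $W^{k,\infty}$ norm. We also construct STLC swimmers in space with any number $N\ge2$ of links, when the parallel drag may vary from link to link.

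**Index Terms:** Small-time local controllability, microswimmers, resistive force theory.

## I. Introduction

A magnetic field can propel a microrobot that carries no motor [2]. In one simple design, the field turns a magnetized head, and a passive elastic flagellum converts this motion into thrust. With Resistive Force Theory (RFT) and a flagellum made of $N$ rigid links, the device becomes a control-affine system [1], [3].

The local controllability of such systems near the straight shape is delicate. Swimmers with two or three magnetized links are generically not STLC around the zero field, although they are STLC around one special axial field [4]–[6]. For a swimmer magnetized only at the head, Palazzolo, Binois and Giraldi [1, Theorem 3] state that the planar 2-link model is never STLC, in a sense that depends on whether a certain Lie bracket vanishes. They leave three-dimensional motion open.

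These obstructions are quadratic in the control. For scalar inputs, the first two quadratic obstructions are due to Sussmann [7] and Kawski [8], and the first quartic one to Stefani [9]. A unified treatment is given in [10]. Quartic terms can also create controllability, as Kawski showed with increasingly fast switchings [11]. Beauchard and Marbach [12] recently proved a general quartic sufficient condition for scalar inputs, which requires all bad quartic brackets to be compensated.

Here we determine how far the obstruction of [1] extends, by classifying the STLC 2-link swimmers in the plane and in space. For special parameters, the quadratic thrusts of the head and of the flagellum cancel at every frequency. Unless the drag is isotropic, such a swimmer is STLC in space. It is STLC in the plane exactly when one quartic coefficient also vanishes, and this does happen. To our knowledge, these are the first STLC swimmers of this type. They need an anisotropic head, which [1] allows and uses in its simulations, but which the later paper [13] excludes.

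The mechanism resembles parallel parking. Fast strokes move the swimmer sideways at third order, and the same strokes performed after a small rotation move it forwards or backwards. The proofs use fast oscillations in the spirit of [11], [14], together with Coron's return method [15]. The negative statements adapt the arguments of [7]–[10].

Section II rewrites the model, and Section III derives a normal form. The results are stated in Section IV and proved in Section V. Section VI gives two explicit swimmers, and Section VII concludes.

## II. Mathematical Modeling

### A. Swimmer's parametrization

We use the model of [1, Section II]. The head has center $X$, radius $r$, orientation $R^h\in SO(3)$ and axis $t_0=R^he_1$. The links have length $l$ and unit directions $t_1,\dots,t_N$. Their endpoints are $X^1=X-rt_0$ and $X^{i+1}=X^i-lt_i$. We set
$$P_i=-X^{i+1}/l,\qquad b_i=t_i-t_{i-1},\qquad b_{N+1}=0,$$
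so that $P_i-P_{i-1}=t_i$. The tangential velocities are $U_j=\dot P_j\cdot t_j$. For $j\ge1$ we also have $U_j=\dot P_{j-1}\cdot t_j$.

The head has translational drags $rk^h_\parallel$, $rk^h_\perp$ and rotational drag $r^3k_r$. Link $i$ has drags $k^i_\parallel$, $k_\perp$ per unit length. Joint $i$ exerts the torque $k_{\rm el}\,t_i\times t_{i-1}$, and the field $\mathbf B=(u_1,u_2,u_3)$ exerts the torque $m\,t_0\times\mathbf B$. All constants are positive. Except in Theorem 3, the links are identical as in [1], that is, $k^i_\parallel=k_\parallel$.

We take $k_\perp l^3/(6k_{\rm el})$ as the unit of time and put
$$\beta=\frac{6rk^h_\perp}{lk_\perp},\qquad \mu=\frac{\beta r}{l},\qquad d_0=\frac{6r(k^h_\perp-k^h_\parallel)}{lk_\perp},\qquad d_i=6\Big(1-\frac{k^i_\parallel}{k_\perp}\Big).$$
The total drags $S_\perp=\beta+6N$ and $S=S_\perp-\sum_{j=0}^Nd_j$ are positive.

### B. Swimmer dynamics

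In units of $k_{\rm el}/l$, the fluid exerts the force $f^h=\beta\dot P_0-\mu\dot t_0-d_0U_0t_0$ on the head. On link $i$ it exerts the density $6(1-s)\dot P_{i-1}+6s\dot P_i-d_iU_it_i$, for $s\in[0,1]$. Define
$$Z_0=\beta P_0-\mu t_0+3\sum_{i\ge1}(P_{i-1}+P_i),\qquad Z_k=P_{k-1}+2P_k+3\sum_{i>k}(P_{i-1}+P_i).$$

The model balances the total force, the total torque, and the torque about $X^k$ on links $k,\dots,N$. Taking differences of consecutive torque balances, we obtain
$$\dot Z_0=\sum_{j=0}^Nd_jU_jt_j,\tag{1}$$
$$\dot Z_k+b_k-b_{k+1}=\sum_{j>k}d_jU_jt_j+\tau_kt_k\qquad(1\le k\le N),\tag{2}$$
$$\frac{6r^3k_r}{l^3k_\perp}\,\Omega^h=t_0\times\Big(\frac rl f^h+t_1+\frac m{k_{\rm el}}\mathbf B\Big).\tag{3}$$
Here $\Omega^h$ is the angular velocity of the head, and the $\tau_k$ are scalar multipliers. In [1], the $k$-th balance is imposed only orthogonally to $t_k$. Its remaining component follows by descending induction, because it differs from the next balance by a cross product with $t_k$.

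The viscous dissipation is positive definite. Hence (1)–(3) determine all velocities, analytically in the state and affinely in $\mathbf B$. Likewise, (1)–(2) determine the $\dot P_i$ when $\dot t_0$ is prescribed. Near $t_0=e_1$, equation (3) then provides a unique field with $u_1=0$ that produces this motion. We may therefore use $\dot t_0$ as the control.

*Remark 1.* We work from the balance laws of [1], not from the closed formulas in its appendices. Those formulas do not appear to agree with the balance laws. For instance, the determinant printed there is nonzero at $r=0$, although a head without drag can turn without dissipation.

## III. Theoretical Framework

### A. Notations

Let $n=1$ for planar motion and $n=2$ for spatial motion. We work near the equilibrium $X=0$, $R^h=I$, $t_j=e_1$, $\mathbf B=0$.

Let $\psi_j,y_j,Y_k\in\mathbb R^n$ be the components of $t_j,P_j,Z_k$ orthogonal to $e_1$. Put $x_j=P_j\cdot e_1$, $Y=Y_0$, $\varphi_k=\psi_k-\psi_{k-1}$ and $\varphi_{N+1}=0$. Each $y_j-Y/S_\perp$ is a linear function of $\psi=(\psi_0,\dots,\psi_N)$.

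If $n=2$, write $R^h=R_*R_x(\vartheta)$, where $R_*$ is the shortest rotation from $e_1$ to $t_0$ and $R_x(\vartheta)$ is a rotation about $e_1$. If $n=1$, the roll angle $\vartheta$ is omitted throughout. Then $(\psi,\vartheta,Y,x_0)$ are local coordinates, and their derivatives depend only on $(\psi,\dot\psi_0)$.

The symbol $O_k$ denotes an analytic function of $(\psi,\dot\psi_0)$, affine in $\dot\psi_0$, with no Taylor terms of degree less than $k$. Equations (1)–(2) are equivariant under $O(n)$. In particular, $\dot\psi_j$ and $\dot y_j$ are odd functions of $(\psi,\dot\psi_0)$, while $U_j$, $\tau_k$ and $\dot x_j$ are even and $O_2$.

### B. Preliminaries

The transverse part of (1)–(2) linearizes to $n$ copies of the scalar system
$$\dot Y=0,\qquad \dot Y_k+\varphi_k-\varphi_{k+1}=0\qquad(1\le k\le N).\tag{4}$$

**Assumption 1.** System (4), with state $\psi$ and input $\dot\psi_0$, is controllable.

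The Brunovský form then gives linear coordinates $\mathbf z=(z_0,\dots,z_N)$ for $\psi$, with $z_i\in\mathbb R^n$. In these coordinates the nonlinear system reads
$$\dot z_i=z_{i+1}+O_3\quad(i<N),\qquad \dot z_N=\nu.\tag{5}$$
The last equation defines a new control $\nu$.

We write $v=z_N$, and $f^v$ for the coefficient of $v$ in a linear form $f$ of $(\mathbf z,Y)$. Since $\dot\psi_0$ is the input, $\psi_0^v\ne0$. The equilibria of (4) are the straight shapes, so $z_0$ has the same coefficient $\sigma\neq0$ in every $\psi_j$.

Consider the thrust $q=\sum_jd_j\psi_j\cdot\dot y_j$. Along (4), integration by parts gives
$$q=\sum_{i=1}^N\gamma_i|z_i|^2+\frac{d}{dt}Q(\mathbf z).\tag{6}$$
Here $Q$ is an $O(n)$-invariant quadratic form, and each $\gamma_i$ is linear in $(d_0,\dots,d_N)$.

Let $\xi$ be $Z_0\cdot e_1-\sum_jd_jx_j-Q$ minus its equilibrium value. It equals $Sx_0$ plus a function of $\psi$, so it can replace $x_0$ as a coordinate. We have $U_j=(1-|\psi_j|^2)^{1/2}\dot x_j+\psi_j\cdot\dot y_j$, and (3) gives $\Omega^h\cdot t_0=0$. Together with (1), this yields
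$$\dot\vartheta=\tfrac12\det(\psi_0,\dot\psi_0)+O_4,\qquad \dot Y=\sum_jd_jU_j\psi_j,\tag{7}$$
$$\dot\xi=q-\dot Q-\sum_jd_j|\psi_j|^2\big(U_j-\tfrac12\psi_j\cdot\dot y_j\big)+O_6=\sum_i\gamma_i|z_i|^2+O_4.\tag{8}$$

We also need the leading terms of the $U_j$. They follow from $U_k-U_{k-1}=b_k\cdot\dot P_{k-1}$ and from the scalar product of (1) with $t_0$:
$$U_k-U_{k-1}=\varphi_k\cdot\dot y_{k-1}+O_4,\qquad SU_0=\sum_{k=1}^N\varphi_k\cdot\dot F_k+O_4,\tag{9}$$
where
$$F_k=\sum_{i\ge k}\big[3(y_{i-1}+y_i)-(6-d_i)y_{k-1}\big].$$

**Assumption 2.** The swimmer is *balanced*, meaning that $\gamma_1=\dots=\gamma_N=0$.

For a balanced swimmer,
$$(\dot\vartheta,\dot Y,\dot\xi)=g(\mathbf z,\nu)+(O_4,O_5,O_6),\qquad g=(g_2,g_3,g_4),\tag{10}$$
where $g_k$ is homogeneous of degree $k$ and affine in $\nu$. For a smooth function $z:[0,T]\to\mathbb R^n$, set
$$\Gamma(z)=\int_0^Tg\big(z,\dot z,\dots,z^{(N+1)}\big)\,dt\in\mathbb R^{2n}.$$
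On compactly supported functions, $\Gamma$ is invariant under time shifts and additive over disjoint supports. We denote by $\mathcal G_T$ the closure of $\Gamma\big(C_c^\infty((0,T);\mathbb R^n)\big)$.

### C. Definitions

**Definition 1** ([1], [6]). The swimmer is *$W^{k,\infty}$-STLC* if the following holds for all $T,\varepsilon>0$. Any two states in some neighborhood of the equilibrium can be joined in time $T$ by a field with $\|\mathbf B\|_{W^{k,\infty}}\le\varepsilon$. The case $k=0$ is called *STLC*. The swimmer is *B-STLC* if the same property holds for $k=0$, all $T$, and one fixed $\varepsilon$.

**Definition 2.** The swimmer is *smoothly STLC* if it is $W^{k,\infty}$-STLC for every $k$, using only fields with $u_1\equiv0$.

## IV. Main Results

Let $\mathcal F$ be the family of 2-link swimmers with positive coefficients such that
$$\frac lr=5-2\eta,\qquad \frac{k^h_\perp}{k_\perp}=\frac{(5-2\eta)^2}{2\eta},\qquad \frac{k_\parallel}{k_\perp}=1-\frac{(6-\eta)c}{2},\qquad \frac{k^h_\parallel}{k^h_\perp}=1+\frac{2(8-\eta)c}{3(5-2\eta)}\tag{11}$$
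for some $0<\eta<5/2$ and $c\ne0$. The constants $k_r$, $k_{\rm el}$ and $m$ are arbitrary. Let $\mathcal P(\eta,c)$ be the polynomial (19) of Appendix A, which is quadratic in $c$.

**Theorem 1.** *The spatial 2-link swimmer is STLC if and only if it belongs to $\mathcal F$. It is then smoothly STLC.*

**Theorem 2.** *Consider the planar 2-link swimmer.*

1. *It is STLC if and only if it belongs to $\mathcal F$ and $\mathcal P(\eta,c)=0$. It is then smoothly STLC.*
2. *Such swimmers exist, and all of them satisfy $k_\parallel>k_\perp$.*
3. *A member of $\mathcal F$ with $\mathcal P(\eta,c)\neq0$ is not B-STLC.*

**Theorem 3.** *Let $N\ge2$. For almost every $(\beta,\mu)\in(0,\infty)^2$, there are coefficients $(k^h_\parallel,k^1_\parallel,\dots,k^N_\parallel)$, arbitrarily close to $(k^h_\perp,k_\perp,\dots,k_\perp)$, for which the spatial $N$-link swimmer is smoothly STLC.*

Theorem 3 of [1] asserts that every planar 2-link swimmer fails either B-STLC or $(W^{1,\infty},B)$-STLC. The latter notion asks for $u_2$ small in $W^{1,\infty}$ and $u_1$ bounded. A smoothly STLC swimmer has both properties, so Theorem 2 disproves that assertion. The proof in [1] uses two constants $\alpha$ and $\gamma$, which play the roles of our $\gamma_2$ and $\gamma_1$. It does not treat the case where both vanish.

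For every other 2-link swimmer, Theorem 2 rules out STLC without any condition on the derivative of the field. Moreover, every member of $\mathcal F$ with $k_\parallel<k_\perp$ is smoothly STLC in space, while its planar restriction is not even B-STLC.

## V. Proof

We first give a controllability criterion for balanced swimmers. We then compute the coefficients of the 2-link swimmer and prove the theorems.

### A. A criterion for balanced swimmers

Assumptions 1 and 2 are in force in this subsection.

**Lemma 1.** *For $z\in C_c^\infty((0,T);\mathbb R^n)$ and $\zeta\in\mathbb R^n$, we have $\Gamma(\zeta+z)=\Lambda_\zeta\Gamma(z)$, where*
$$\Lambda_\zeta(\vartheta,Y,\xi)=\Big(\vartheta,\ Y,\ \xi-\frac{\sigma S}{S_\perp}\,\zeta\cdot Y\Big).$$

*Proof.* The claim for $\vartheta$ follows from (7).

By (5) and the implicit function theorem, there is a smooth control $\nu=\varepsilon z^{(N+1)}+O(\varepsilon^3)$ whose trajectory has $\mathbf z(0)=\mathbf z(T)=0$. Along it, $\mathbf z=\varepsilon(z,\dots,z^{(N)})+O(\varepsilon^3)$. By (10), this trajectory translates the points $P_i$ by a vector $(\Delta x,\Delta y)$ with
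$$S\,\Delta x=\varepsilon^4\Gamma_\xi(z)+O(\varepsilon^6),\qquad S_\perp\Delta y=\varepsilon^3\Gamma_Y(z)+O(\varepsilon^5).$$

Apply to the whole trajectory the shortest rotation that gives $e_1$ the transverse component $\varepsilon\sigma\zeta$. The result again solves (1)–(2), with the same $\psi$ at both ends. It satisfies the same expansions with $\zeta+z$ in place of $z$. Its displacement is the rotated vector
$$\big(\Delta x-\varepsilon\sigma\zeta\cdot\Delta y+O(\varepsilon^6),\ \Delta y+O(\varepsilon^5)\big).$$
Comparing leading terms proves the lemma. ∎

**Proposition 1.** *Suppose that, for every $T>0$, the set $\mathcal G_T$ contains an affine subspace that projects onto the whole space of the variables $(\vartheta,Y)$. Then the swimmer is smoothly STLC.*

*Proof.* *Step 1: $\mathcal G_T=\mathbb R^{2n}$ for every $T$.* Let $L$ be the direction of such a subspace of $\mathcal G_{T/4}$. Choose $\bar z\in C_c^\infty(T/4,T)$ equal to a constant $\zeta\neq0$ on $[T/2,3T/4]$. If $z^a$ is supported in $(0,T/4)$ and $z^b$ in $(T/2,3T/4)$, Lemma 1 gives
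$$\Gamma(z^a+\bar z+z^b)=\Gamma(z^a)+\Gamma(\bar z)+\Lambda_\zeta\Gamma(z^b).$$
Thus $\mathcal G_T$ contains an affine subspace with direction $L+\Lambda_\zeta L$. This direction contains $L$, and it contains $(\Lambda_\zeta-I)L$, which is the $\xi$-axis. It is therefore $\mathbb R^{2n}$.

*Step 2: $\Gamma$ has a zero at which its differential is onto.* Consider the vectors $d\Gamma(z)\delta z$, with $z$ and $\delta z$ supported in $(0,T/(4n))$. They span $\mathbb R^{2n}$. Otherwise a nonzero linear form would be constant on $\mathcal G_{T/(4n)}$, contrary to Step 1.

Choose $2n$ pairs $(z,\delta z)$ giving a basis, and shift them into disjoint subintervals of $(0,T/2)$. The sum of the chosen functions $z$ is a regular point of $\Gamma$. Hence the values of $\Gamma$ at regular points supported in $(0,T/2)$ contain a nonempty open set $\mathcal O$.

By Step 1, some $z^b$ supported in $(T/2,T)$ has $-\Gamma(z^b)\in\mathcal O$. Adding it to the corresponding regular point gives a regular zero $z^*$.

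*Step 3: return to the swimmer.* Consider the truncated system obtained by deleting the remainders in (5) and (10). The control $\nu^*=(z^*)^{(N+1)}$ steers it from $0$ to $0$. The differential of its endpoint map at $\nu^*$ is onto. Indeed, its $\mathbf z$-component is onto, and the variations $\delta z^{(N+1)}$ give $\{0\}\times\mathbb R^{2n}$. Fix a finite-dimensional space $V$ of smooth controls on which this differential is bijective.

Now apply $\nu=\varepsilon(\nu^*+\omega)$, with $\omega\in V$, to the true system. Divide $(\mathbf z,\vartheta,Y,\xi)$ by $(\varepsilon,\varepsilon^2,\varepsilon^3,\varepsilon^4)$. The rescaled system is analytic in $\varepsilon$, and it is the truncated system at $\varepsilon=0$.

By the implicit function theorem, for all small $\varepsilon$, any two rescaled states near $0$ are joined by some small $\omega\in V$. For fixed $\varepsilon>0$, these states fill a neighborhood of the equilibrium. Along the connecting trajectories, $\mathbf z$ and $\nu$ are $O(\varepsilon)$ in every $C^k$ norm. So is the field with $u_1=0$ given by (3). ∎

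In space, the hypothesis of Proposition 1 reduces to a finite test. Set
$$s_k=\sum_{j\ge k}d_j\psi_j^v\quad(0\le k\le N),\qquad \kappa_k=\frac{s_0F_k^v}{S}+s_k\,y_{k-1}^v\quad(1\le k\le N).\tag{12}$$

**Proposition 2.** *If $n=2$ and some $\kappa_k$ is nonzero, the swimmer is smoothly STLC.*

*Proof.* Superscripts $1,2$ denote the components of $v$ and $\nu$. Write $g=g^0(\mathbf z)+g^1(\mathbf z)\nu^1+g^2(\mathbf z)\nu^2$, and let $\mathcal K=\partial_{v^1}g^2-\partial_{v^2}g^1$.

For $\bar z$ and a scalar function $\chi$, both in $C_c^\infty(0,T)$, put
$$z_\lambda=\bar z+\lambda^{-N-1/2}\chi(t)\,(\cos\lambda t,\ \pm\sin\lambda t).$$
The perturbations satisfy $\delta v=O(\lambda^{-1/2})$ and $\delta\nu=\delta\dot v=O(\lambda^{1/2})$. Those of $z_0,\dots,z_{N-1}$ are $O(\lambda^{-3/2})$. Taylor's formula gives
$$\Gamma(z_\lambda)-\Gamma(\bar z)=\int\sum_ig^i(\bar{\mathbf z})\,\delta\nu^i+\int\sum_{i,k}\partial_{v^k}g^i(\bar{\mathbf z})\,\delta v^k\delta\nu^i+O(\lambda^{-1/2}).$$
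As $\lambda\to\infty$, the first integral tends to $0$, by integration by parts. The second tends to $\pm\frac12\int\chi^2\mathcal K(\bar{\mathbf z})$, by averaging.

Use three such perturbations, with arbitrary signs and amplitudes, concentrated near three distinct times $T_1,T_2,T_3$. It follows that $\mathcal G_T$ contains
$$\Gamma(\bar z)+\operatorname{Span}\{\mathcal K(\bar{\mathbf z}(T_i)):i=1,2,3\}.$$
The three values $\bar{\mathbf z}(T_i)$ can be prescribed freely.

By (7), $\mathcal K_\vartheta=(\psi_0^v)^2$ is a nonzero constant. By (9), the coefficient of $\nu$ in the quadratic part of $U_j$ is
$$\hat U_j=\frac1S\sum_kF_k^v\varphi_k+\sum_{k\le j}y^v_{k-1}\varphi_k.$$
Hence $\mathcal K_Y$ is the image under a quarter turn of $\sum_jd_j\psi_j^v\hat U_j=\sum_k\kappa_k\varphi_k$. This linear function of $\mathbf z$ is onto $\mathbb R^2$.

Choose the $\bar{\mathbf z}(T_i)$ so that $\mathcal K_Y$ takes the values $(0,0)$, $(1,0)$ and $(0,1)$. Proposition 1 then applies. ∎

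### B. Coefficients of the 2-link swimmer

Let $N=2$, $d_1=d_2=D$ and $\mathbf z=(z,w,v)$.

**Lemma 2.** *Assumption 1 always holds. The swimmer is balanced if and only if $d_0=D=0$ or it belongs to $\mathcal F$.*

*Proof.* Substitution shows that, when $\dot z=w$ and $\dot w=v$, the following formulas solve (4) with $Y=0$:
$$\begin{aligned}
\mu y_0&=(\mu-12)z+(18\mu-9)w+7\mu v,\\
\mu y_1&=(\beta+\mu)z+(6+2\beta+6\mu)w-2\mu v,\\
\mu y_2&=(12+2\beta+\mu)z-(3+\beta+9\mu)w+\mu v,\\
\mu\psi_0&=(12+\beta)z+(63+18\beta)w+(12+7\beta)v.
\end{aligned}\tag{13}$$
They give
$$\mu\varphi_1=-(48+16\beta+12\mu)w-(12+7\beta+9\mu)v,\qquad \mu\varphi_2=-(24+5\beta+3\mu)w+12\mu v.$$
The signs show that these two forms are independent. Thus $\mathbf z\mapsto\psi$ is invertible, and (13) is a Brunovský form.

Let $\equiv$ denote equality modulo time derivatives of polynomials. For $f=f_0z+f_1w+f_2v$ and $h=h_0z+h_1w+h_2v$, we have
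$$f\cdot\dot h\equiv(f_1h_0-f_0h_1)|w|^2+(f_2h_1-f_1h_2)|v|^2.$$
Since $q\equiv d_0\,\psi_0\cdot\dot y_0+D\,y_1\cdot(\dot y_0-\dot y_2)$, we obtain
$$\begin{aligned}
-\mu^2\gamma_1&=9(17\mu+23\beta+72)\,d_0+(27\mu^2+40\beta\mu+5\beta^2+138\mu+54\beta+144)\,D,\\
-\mu^2\gamma_2&=9(25\mu+7\beta+12)\,d_0+\mu(90\mu+14\beta+24)\,D.
\end{aligned}$$
The determinant of this linear system in $(d_0,D)$ is
$$9(5\mu-\beta-6)\big(171\mu^2+258\beta\mu+35\beta^2+828\mu+228\beta+288\big).$$
A nonzero solution of $\gamma_1=\gamma_2=0$ therefore exists exactly when $\beta=5\mu-6$. With $\eta=3/\mu\in(0,5/2)$, the solutions are
$$\beta=\frac{15}\eta-6,\qquad D=3(6-\eta)c,\qquad d_0=-\frac{2(8-\eta)c}{\eta}.\tag{14}$$
For $c\ne0$, this is (11). ∎

Now consider a planar swimmer in $\mathcal F$. Integration by parts, with $\dot z=w$, $\dot w=v$ and $\dot v=\nu$, removes $\nu$ from $g_3$ and $g_4$. It leaves
$$g_3\equiv a_3v^3+\cdots,\qquad g_4\equiv a_4v^4+\cdots,\tag{15}$$
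where the omitted terms are monomials in $\mathbf z$ containing $z$ or $w$. With brackets denoting coefficients,
$$a_3=[v^3]g_3-\tfrac12[wv\nu]g_3,\qquad a_4=[v^4]g_4-\tfrac13[wv^2\nu]g_4.\tag{16}$$

**Lemma 3.** *On $\mathcal F$, we have $a_3\ne0$ and $3\eta S\,a_4=4c\,\mathcal P(\eta,c)$. Moreover, $\mathcal P<0$ on the part of $\mathcal F$ where $c>0$.*

*Proof.* The polynomial $g_3$ is given by (7) and (9). To find $g_4$, put $\rho=(d_0y_0-cY_2)/\mu$. For arbitrary functions $y_0,y_1,y_2,\psi_0$, we claim that
$$q\equiv\rho\dot Y+c\,\varphi_2(\dot Y_1+\varphi_1-\varphi_2)+c\,(\varphi_2-\varphi_1)(\dot Y_2+\varphi_2).\tag{17}$$

The terms without derivatives cancel. On the right, the terms containing $\psi_0$ are equivalent to $\psi_0(\mu\dot\rho+c\dot Y_2)=d_0\psi_0\dot y_0$, as required. It remains to compare the coefficients of $y_0\dot y_1$, $y_0\dot y_2$ and $y_1\dot y_2$, modulo derivatives. On the left they are $(-D,0,-D)$. On the right they are $c(3\eta-27,-6,3\eta)+c(9,6,-18)$. By (14), this proves (17).

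Replacing $y_j$ by $y_j-Y/S_\perp$ in $\rho$ changes (17) by a multiple of $Y\dot Y$. After this change, the difference of the two sides is the derivative of a quadratic form whose gradient does not depend on $Y$. This form therefore depends only on $\psi$. It equals $Q$, since both have derivative $q$ along the controllable system (4).

The right side of (17) is thus exactly $q-\dot Q$. We evaluate it with the transverse parts of (1)–(2) and substitute in (8). The scalar products of (2) with $t_k$ give, up to $O_4$,
$$\tau_2=3U_2+\tfrac12\varphi_2^2,\qquad \tau_1=6U_1+(3-D)U_2-3\varphi_2\dot y_2+\tfrac12(\varphi_1^2+\varphi_2^2).$$
Keeping the leading part of each factor, we get
$$g_4=\sum_{j=0}^2A_jU_j-3G_1\varphi_2\dot y_2+\tfrac12\big[G_1(\varphi_1^2+\varphi_2^2)+G_2\varphi_2^2\big]+\tfrac12\sum_{j=0}^2d_j\psi_j^3\dot y_j,\tag{18}$$
where
$$\begin{gathered}
G_1=c\,\varphi_2\psi_1,\qquad G_2=c\,(\varphi_2-\varphi_1)\psi_2,\qquad A_0=d_0(\rho-\psi_0)\psi_0,\\
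A_1=D(\rho-\psi_1)\psi_1+6G_1,\qquad A_2=D(\rho+c\varphi_2-\psi_2)\psi_2+(3-D)G_1+3G_2.
\end{gathered}$$
Appendix A extracts the coefficients (16), and Appendix B determines their signs. ∎

### C. Proof of Theorems 1 and 2

**Sufficiency in space.** Take a swimmer in $\mathcal F$, and put $K=6-D$. From (12)–(14),
$$s_0=(35-10\eta)d_0-6D,\qquad \kappa_1=\frac{s_0}{S}(12-14K)-42D,\qquad \kappa_2=\frac{s_0}{S}(2K-3)-6D.$$
Suppose that $\kappa_1=\kappa_2=0$. Since $D\ne0$, we get $12-14K=7(2K-3)$. Hence $K=33/28$, $D=135/28$ and $s_0=-45S$. By (14), $d_0<0$, and so
$$45S=45(\beta+|d_0|+2K)>35|d_0|+36>-s_0.$$
This is a contradiction, so Proposition 2 applies.

**Sufficiency in the plane.** Take a swimmer in $\mathcal F$ with $\mathcal P=0$. By Lemma 3, $a_4=0$ and $a_3\neq0$. Let $f$ be periodic with $f''(t)=\cos t+\cos2t$, so that $(f'')^3$ has mean $3/4$.

For $\chi\in C_c^\infty(0,T)$, put $z_\lambda=\lambda^{-2}\chi(t)f(\lambda t)$. Then $z_\lambda$ and $\dot z_\lambda$ tend to $0$ uniformly, and $\ddot z_\lambda=\chi f''(\lambda t)+O(1/\lambda)$. By (15),
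$$\Gamma(z_\lambda)\longrightarrow\Big(\tfrac34a_3\int\chi^3,\ 0\Big).$$
Thus $\mathcal G_T$ contains the $Y$-axis, and Proposition 1 applies.

**Necessity.** Consider a trajectory that starts at the equilibrium and ends with $\mathbf z(T)=0$. Assume that $T\le1$, $|\mathbf B|\le M$, and $MT$ is small. Grönwall's lemma gives $|\mathbf z|\le CMT$ and $|\nu|\le CM$.

In each case below, we show that $\xi(T)$ cannot take both signs. Small axial translations in at least one direction are then unreachable. Norms are those of $L^p(0,T)$.

*Case 1: $\gamma_2\ne0$.* Fix $M$ and let $T$ be small. By (5), $\|z\|_p+\|w\|_p\le C_MT\|\mathbf z\|_p$. Also $|O_4|\le C_M|\mathbf z|^3$. Then (8) gives $\xi(T)=(\gamma_2+O(T))\|\mathbf z\|_2^2$, and the swimmer is not B-STLC.

*Case 2: $\gamma_2=0$ and $\gamma_1\neq0$.* Take $T=1$ and let $M$ be small. Constants are now independent of $M$. Write (8) as
$$\dot\xi=\gamma_1|w|^2+H(\mathbf z)\cdot\nu+O(|\mathbf z|^4),\qquad H=O(|\mathbf z|^3).$$
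By $O(n)$-equivariance, $H(0,0,v)$ is the gradient of a radial function of $v$. Hence $\int H(0,0,v)\cdot\nu=0$. With $W=\|w\|_2$ and $E=\|\mathbf z\|_4^2$, we deduce that
$$|\xi(1)-\gamma_1W^2|\le CM(\|z\|_2+W)E+CE^2.$$

Since $|O_3|\le CM|\mathbf z|^2$, equation (5) gives $\|z\|_2\le W+CME$. It follows that $\int(|z|^4+|w|^4)\le CM^2(W^2+E^2)$. An integration by parts gives
$$\int|v|^4=\int|v|^2v\cdot(\dot w-O_3)\le CMWE+CM^2E^2.$$
Therefore $E^2\le C(MWE+M^2W^2+M^2E^2)$, and so $E\le CMW$ for small $M$. We conclude that $\xi(1)=(\gamma_1+O(M^2))W^2$, and the swimmer is not STLC.

*Case 3: $d_0=D=0$.* By (1), $Z_0$ is constant, so $\xi(T)=0$.

*Case 4: $n=1$, the swimmer is in $\mathcal F$, and $a_4\ne0$.* Fix $M$ and let $T$ be small. Along the true system, the integrations by parts in (15) create only errors $O_6$, which are bounded by $C_M|\mathbf z|^5$. The estimate of Case 1 with $p=4$ gives $\xi(T)=(a_4+O(T))\|\mathbf z\|_4^4$. The swimmer is not B-STLC.

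By Lemmas 2 and 3, these four cases cover all the remaining swimmers.

**Existence in the plane.** For $\eta=1$, the coefficients in (11) are positive exactly when $-9/14<c<2/5$. Moreover,
$$\mathcal P(1,c)=40429180\,c^2-4670148\,c-13947147.$$
This is positive at $c=-3/5$ and negative at $c=-1/2$, so it has an admissible root $c_*$ between these values. By Lemma 3, every zero of $\mathcal P$ on $\mathcal F$ has $c<0$, that is, $k_\parallel>k_\perp$. ∎

### D. Proof of Theorem 3

*Step 1: Assumption 1 holds for almost every $(\beta,\mu)$.* Work with one scalar copy of (4). Put $\pi_k=Y_k-Y_{k+1}$ for $0\le k\le N$, with $Y_{N+1}=0$. Let $\mathsf e_0,\dots,\mathsf e_N$ be the standard basis. Then (4) becomes
$$\pi=\mathsf My-\mu\psi_0\mathsf e_0,\qquad \dot\pi=-\mathsf Ky+\psi_0(\mathsf e_1-\mathsf e_0),$$
where the symmetric matrices $\mathsf M$ and $\mathsf K$ are defined by
$$y^\top\mathsf My=\beta y_0^2+2\sum_{i=1}^N(y_{i-1}^2+y_{i-1}y_i+y_i^2),\qquad y^\top\mathsf Ky=(y_1-y_0)^2+\sum_{i=2}^N(y_i-2y_{i-1}+y_{i-2})^2.$$

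By the Hautus test, an uncontrollable mode is a form $h\cdot\pi$ with
$$\mathsf Kh=\lambda\mathsf Mh,\qquad h_1-h_0=\lambda\mu h_0.$$
If $\lambda=0$, this form is a multiple of $Y$, which is not a function of $\psi$. So only $\lambda>0$ matters.

Row $i$ of the eigenvalue equation determines $h_{i+2}$. Hence an eigenvector is determined by $(h_0,h_1)$, and a multiple eigenvalue has one eigenvector with $h_0=0$ and another with $h_0\ne0$. The first shows that $\lambda$ is an eigenvalue of the pencil with row and column $0$ removed. These eigenvalues form a finite set independent of $\beta$.

For each such $\lambda$, an eigenvector with $h_0\neq0$ exists for at most one $\beta$. Indeed, eigenvectors $h,\tilde h$ for $\beta,\tilde\beta$ satisfy $\lambda(\beta-\tilde\beta)h_0\tilde h_0=0$ by symmetry.

Thus the positive eigenvalues are simple for all but finitely many $\beta$. Each of them then excludes at most one value of $\mu$.

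*Step 2: choice of the parallel drags.* The $N$ linear equations $\gamma_i=0$ in $N+1$ unknowns have a solution $\bar d\ne0$. For small $\varepsilon\neq0$, the choice $d=\varepsilon\bar d$ gives a balanced swimmer with positive coefficients. It remains to check Proposition 2.

The derivatives $\dot Y_k$ in (4) do not contain the input, so $Y_k^v=0$. Therefore $y^v_{N-1}=-2y_N^v$, and $y^v_{k-1}+4y_k^v+y^v_{k+1}=0$ for $1\le k<N$. We have $y_N^v\neq0$, since otherwise $y^v=0$, and $Y^v=0$ would give $\psi_0^v=0$.

Normalize $y_N^v=1$. Then $(y^v_{N-2},y^v_{N-1},y^v_N)=(7,-2,1)$, and $|y^v_{k-1}|>|y^v_k|$ for all $k$. In particular, no $y_k^v$ or $\psi_k^v$ vanishes.

Write $s_k=\varepsilon\bar s_k$ and $\delta_k=\sum_{j\ge k}\bar d_j$. Let $\bar F_k$ be the value of $F_k^v$ at $d=0$, so that $\bar F_N=9$ and $\bar F_{N-1}=-72$. Then
$$\frac{S\kappa_k}{\varepsilon}=\big(\bar s_0\bar F_k+S_\perp\bar s_k\,y^v_{k-1}\big)+\varepsilon\,y^v_{k-1}\big(\bar s_0\delta_k-\delta_0\bar s_k\big).$$

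Suppose that all these affine functions of $\varepsilon$ vanish identically. If $\bar s_0=0$, then every $\bar s_k$ vanishes, and $\bar d=0$. So $\bar s_0\ne0$.

The constant terms give $S_\perp\bar s_N=\frac92\bar s_0$ and $S_\perp\bar s_{N-1}=\frac{72}7\bar s_0$. Hence $\bar d_N$ and $\bar d_{N-1}$ are nonzero. The terms in $\varepsilon$ then give
$$\bar s_0=\delta_0\psi^v_N=3\delta_0,\qquad \bar s_0=\delta_0\psi^v_{N-1}=-9\delta_0.$$
This contradicts $\bar s_0\neq0$. Therefore some $\kappa_k$ is nonzero for all small $\varepsilon\ne0$. ∎

## VI. Explicit Examples

Take $\eta=1$, that is, $l=3r$ and $k^h_\perp=\frac92k_\perp$.

| $c$ | $k_\parallel/k_\perp$ | $k^h_\parallel/k^h_\perp$ | In the plane | In space |
|---|---|---|---|---|
| $1/5$ | $1/2$ | $59/45$ | not B-STLC | smoothly STLC |
| $c_*\approx-0.5324$ | $\approx2.33$ | $\approx0.172$ | smoothly STLC | smoothly STLC |

The first swimmer has the usual slender-body drag ratio. Its head resists axial motion more than transverse motion, as an oblate body does.

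The second is a counterexample to [1, Theorem 3]. Its flagellum cannot be a smooth slender filament. Effective drags with $k_\parallel>k_\perp$ do occur in the classical description of hairy flagella [16], but we make no claim about building this swimmer.

## VII. Conclusions

Magnetizing only the head does not by itself prevent small-time local controllability. For two identical links and zero equilibrium field, the exceptions are exactly the family $\mathcal F$ in space, and its nonempty subset $\{\mathcal P=0\}$ in the plane. In particular, the planar swimmer is never STLC when $k_\parallel\le k_\perp$, and neither model is STLC when the head drag is isotropic.

Spatial exceptions exist for every $N\ge2$ if the parallel drag may vary along the flagellum. We have not determined whether they exist for $N\ge3$ identical links.

## Appendices

### A. The coefficients $a_3$ and $a_4$

By (16), only the coefficients of $v$ and $w$ in each linear form matter. From (13)–(14), they are as follows.

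| Form | $v$ | $w$ |
|---|---|---|
| $y_0$ | $7$ | $18-3\eta$ |
| $y_1$ | $-2$ | $16-2\eta$ |
| $y_2$ | $1$ | $\eta-14$ |
| $\psi_0$ | $35-10\eta$ | $90-15\eta$ |
| $\psi_1$ | $-9$ | $\eta-2$ |
| $\psi_2$ | $3$ | $3\eta-30$ |
| $\varphi_1$ | $10\eta-44$ | $16\eta-92$ |
| $\varphi_2$ | $12$ | $2\eta-28$ |
| $\rho/c$ | $-\frac{14}3(8-\eta)$ | $-2\eta^2+32\eta-96$ |

We record each $U_j$ by its coefficients $(\alpha_0,\alpha_1,\alpha_2)$ of $(v\nu,v^2,w\nu)$. Equation (9) gives
$$\begin{aligned}
SU_0&:\ (3276-720\eta,\ 180\eta^2-1764\eta+3672,\ 6372-1134\eta)\\
&\qquad+D\,(140\eta-640,\ -60\eta^2+600\eta-1392,\ 220\eta-1232),\\
U_1-U_0&:\ (70\eta-308,\ -30\eta^2+312\eta-792,\ 112\eta-644),\\
U_2-U_1&:\ (-24,\ 192-24\eta,\ 56-4\eta).
\end{aligned}$$

We record each $A_j$ by its coefficients of $(v^2,vw)$:
$$\begin{aligned}
-A_0/d_0&:\ \big(25(7-2\eta)^2,\ 150(7-2\eta)(6-\eta)\big)\\
&\qquad+c\,\big(\tfrac{70}3(8-\eta)(7-2\eta),\ -20\eta^3+460\eta^2-3060\eta+6720\big),\\
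A_1/c&:\ (243\eta-2106,\ -54\eta^2+396\eta+720)+D\,\big(336-42\eta,\ \tfrac13(68\eta^2-1004\eta+2816)\big),\\
A_2/c&:\ (18-63\eta,\ -36\eta^2+396\eta-540)+D\,(14\eta+32,\ 8\eta^2-108\eta+160).
\end{aligned}$$

Formula (16) gives two multiplication rules:

- A triple times $f_0v+f_1w$ contributes $(\alpha_1-\frac12\alpha_2)f_0-\frac12\alpha_0f_1$ to $a_3$.
- A triple times $f_0v^2+f_1vw$ contributes $(\alpha_1-\frac13\alpha_2)f_0-\frac13\alpha_0f_1$ to $a_4$.

The last three terms of (18) contribute to $3a_4/c$ the respective amounts
$$10800\eta-146016,\qquad -16200\eta^2+136080\eta-300672,$$
$$(6-\eta)(-9000\eta^3+135000\eta^2-606960\eta+827568).$$
Also, $\eta S=15+6\eta+(6\eta^2-38\eta+16)c$.

Summing the contributions, we find $\eta S\,a_3=c\,[\mathcal A_1+(6-D)\mathcal A_2]$, where
$$\begin{aligned}
\mathcal A_1&=1800\eta^4-40650\eta^3+321084\eta^2-1054152\eta+1205904,\\
\mathcal A_2&=2(8-\eta)(600\eta^3-5990\eta^2+13640\eta+3616)+3\eta(6-\eta)(1632-240\eta).
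\end{aligned}$$
Similarly, $3\eta S\,a_4=4c\,\mathcal P$, where
$$\mathcal P=\mathcal P_0+\mathcal P_1c+\mathcal P_2c^2\tag{19}$$
and
$$\begin{aligned}
\mathcal P_0&=-13500\eta^5+248400\eta^4-1324755\eta^3-1188\eta^2+16242336\eta-29098440,\\
\mathcal P_1&=-13500\eta^6+359700\eta^5-3693000\eta^4+18105660\eta^3\\
&\qquad-42359088\eta^2+42124416\eta-19194336,\\
\mathcal P_2&=(6-\eta)\big(8400\eta^5-216820\eta^4+2073872\eta^3-8643648\eta^2+12758432\eta+2105600\big).
\end{aligned}$$

The examples of Section VI need only $\eta=1$, which can be checked separately. There $S=21-16c$ and $Sa_3=c\,(1556010-2805060c)$. The term $(A_0+A_1+A_2)U_0$ contributes
$$-129424500+85826280\,c+124838000\,c^2$$
to $3Sa_4/c$. All the other terms of (18) together contribute $S\,(3506472-2304920c)$. The sum is $4\mathcal P(1,c)$.

### B. Signs

Let $0<\eta<5/2$ and $j=5-2\eta>0$. Then
$$4\mathcal A_1=450j^4+11325j^3+83709j^2+196839j+49821>0.$$
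Also $\mathcal A_2>0$, because $600\eta^2-5990\eta+13640\ge2415$ on this interval. Since $D<6$ and $c\ne0$ on $\mathcal F$, we obtain $a_3\ne0$.

Next, the cubic $-216820\eta^3+2073872\eta^2-8643648\eta+12758432$ is decreasing, and it is positive at $5/2$. Hence $\mathcal P_2>0$, and $\mathcal P$ is convex in $c$. The positive admissible values of $c$ form the interval $(0,2/(6-\eta))$. It suffices to show that $\mathcal P<0$ at both endpoints.

At $c=0$, the polynomial $\mathcal P_0$ is concave on $[0,5/2]$, and $\mathcal P_0(5/2)<0<\mathcal P_0'(5/2)$. It is therefore negative.

At $c=2/(6-\eta)$, we have
$$(6-\eta)\mathcal P=-13500\eta^6+423600\eta^5-5438125\eta^4+36559466\eta^3-135542232\eta^2+261835016\eta-204556912.$$
For $0\le k\le6$, the $k$-th derivative of this polynomial at $5/2$ has the sign $(-1)^{k+1}$. All its coefficients in powers of $5/2-\eta$ are therefore negative. This completes the proof of Lemma 3.
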